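# Beyond Symmetric Pairs: How Many Time Trends Can a Self-Controlled Study Adjust For?

Claude

*Autonomous unpublished manuscript*

## Abstract

Symmetric pair matching removes an arbitrary time trend from a self-controlled study, provided that all individuals share it. An outcome with several causes can violate this requirement even if every cause satisfies it. We ask how many trends can be removed, and at what cost. Each baseline rate is allowed to be an individual mixture of $r$ unknown, arbitrarily irregular trends, with mixing weights that may depend on the exposure time. Let $\rho$ be $r$ divided by the number of risk periods that fit into the exposure campaign. In continuous time, the exposure effect is estimable at the root-$n$ rate for every $r$. The smallest achievable worst-case asymptotic variance exceeds that of a study with known baseline rates by a factor of exact order $1+\rho\ln(1+\rho)$. If exposure is restricted to $d\ge 8\rho+2$ dates per risk period, a further factor $(1+\rho)^{\Theta(\rho/d)}$ is incurred. When the trends are known, the same factors determine the minimax mean squared error at every sample size. The upper bounds are attained by ratios of weighted event counts.

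## 1 Introduction

Self-controlled designs compare different periods in the life of one individual, so anything else that changes between these periods can bias them. The symmetric pair matching (SPM) design of Denz et al. (2026) deals with this by letting two exposed individuals serve as controls for each other. The individual effects and the time trend then cancel from a cross-ratio. The trend may have any shape, but it must be common to everyone. Denz et al. name violations of this condition as a topic for further work.

Their motivating outcome, emergency hospitalization, shows how easily a violation can arise. Admissions may be triggered by influenza, by other infections or by heat. Each cause has its own calendar, and each person has their own susceptibility to each cause. Even if the SPM model holds for every cause, it need not hold for the total.

The resulting bias can be large. Suppose that there are two vaccination dates and that each person is vaccinated just before the season that is worst for them. If each cohort's baseline rate is twice as high in its own risk period as in the other cohort's, SPM converges to a rate ratio of 2 for a vaccine with no effect.

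In this article we determine what it costs to remove $r$ trends instead of one. The cost is bounded as long as $r$ does not exceed the number of disjoint risk periods in the campaign. Adjustment remains possible beyond this point. One might then expect the variance to grow in proportion to $r$, but it grows faster by a logarithmic factor, and faster still when there are few distinct exposure dates.

We first describe the model and related work. We then construct the estimator, state matching upper and lower bounds, and discuss their limitations. The proofs are given in the appendices.

## 2 Background

### 2.1 Setting and Notation

We observe $n$ independent and identically distributed exposed individuals. Time is scaled so that the exposure times $T_i$ lie in a campaign $[0,1)$. The risk period has known length $\tau$, where $1/\tau$ is an integer, and everyone is followed over $[0,1+\tau]$. Put $E_i(t)=\mathbf 1\{T_i<t\le T_i+\tau\}$.

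Given $T_i$ and unobserved susceptibilities $u_{i1},\dots,u_{ir}\ge0$, the events of individual $i$ form a Poisson process $N_i$ with rate

$$
\lambda_i(t)=e^{\theta E_i(t)}\mu_i(t),\qquad \mu_i(t)=\sum_{l=1}^r u_{il}\,g_l(t). \tag{1}
$$

The trends $g_l$ are nonnegative integrable functions. The susceptibilities may depend on $T_i$, and the cause of an event is not recorded. Trends may vanish or coincide, so $r$ is only an upper bound on their number. The case $r=1$ is the SPM model.

Exposure takes place either in continuous time, written $d=\infty$, or on $d$ equally spaced dates per risk period. A number $\kappa\in(0,1]$ describes the overall level of the event rate. A constant $\Gamma>1$ bounds the departures from this level, as specified in Section 3.3. We write

$$
\rho=r\tau,\qquad \psi=1+\rho\ln(1+\rho).
$$

Throughout, $c$ and $C$ denote positive constants that depend only on $\Gamma$. For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Frobenius inner product and norm. The distance from $X$ to the matrices of rank at most $j$ is $\operatorname{dist}_j(X)$.

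### 2.2 Target Estimand

The target is the log rate ratio $\theta$. It has a causal interpretation when $\mu_i$ is the rate that individual $i$ would have had without exposure.

If every $\mu_i$ were known, the Fisher information per individual would equal the expected number of events in the risk period. This is of order $\kappa\tau$. We therefore measure the cost of adjustment against a variance of $1/(n\kappa\tau)$.

### 2.3 Existing Methods

The self-controlled case series method (Farrington 1995) and its semiparametric version (Farrington and Whitaker 2006) allow one shared trend, as does SPM. The cross-product identity behind SPM also appears in work on two-way multiplicative models (Jochmans 2017).

Several latent trends are familiar in panel data as interactive fixed effects. Bai (2009) and Moon and Weidner (2015) treat linear models, and Chen et al. (2021) place the factors inside a link function. These theories let the number of observations per unit grow, and they assume that the regressor is far from having low rank. Farias et al. (2021) obtain nearly optimal rates for additive effects under general treatment patterns, subject to conditions on the projection of the pattern onto the factors. Zhu (2019) and Armstrong et al. (2022) study weak factors.

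Our setting differs in two ways. Each individual has only a bounded expected number of events. Moreover, the effect is multiplicative, so the regressor is the exposed part of the unknown baseline itself. Its distance from low rank has to be derived, and this distance produces the logarithm. The projection step of our estimator is standard in the panel literature, and the choice of weights by a convex program follows minimax linear estimation (Donoho 1994).

The closest mathematical work is the preprint *Perturbed triangular matrices have high rank* (2026), a triangular counterpart of Alon (2009). It bounds the rank of matrices with unit diagonal whose entries are small on one side and bounded on the other. Its extremal examples save a logarithmic factor by rescaling blocks geometrically. Our Lemmas 1 and 3 are Frobenius-norm relatives of these results, and Lemma 3 uses the same kind of scaling. Determinant arguments like that of Lemma 1 are also known from stochastic regression (Lai and Wei 1982).

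The statistical problem asks for more than a matrix with unit diagonal. The entire exposure pattern must be imitated, by almost constant rates that are sums of few nonnegative terms. This is achieved in Lemma 4. We know of no earlier result that determines the cost of $r$ trends in model (1).

## 3 The Proposed Method

### 3.1 How it Works

There is a direct extension of the symmetric pair. Take $r+1$ individuals with disjoint risk periods, and let $N_{ij}$ count the events of individual $i$ in the risk period of individual $j$. Multiply the diagonal of $(N_{ij})$ by $e^{-\theta}$. Given the exposure times and susceptibilities, the rows are independent and the mean matrix has rank at most $r$. By multilinearity, the determinant has mean zero. For $r=1$ this is the SPM identity

$$
\mathbb E\big(e^{-2\theta}N_{11}N_{22}-N_{12}N_{21}\big)=0.
$$

Such matched sets exist only when $\rho<1$. To go further, we keep the rank restriction but compare cohorts whose risk periods overlap. Define

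$$
m=\min\{\lceil4\psi\rceil,\lfloor d/2\rfloor\},\qquad L=m/\tau .
$$

Let $w=\tau/(2m)$ if $d=\infty$, and $w=(\tau/d)\lfloor d/(2m)\rfloor$ otherwise. For $a=1,\dots,L$, form the alternating intervals

$$
I_a=[(2a-2)w,(2a-1)w),\qquad J_a=[(2a-1)w,2aw).
$$

We tabulate the events in $J_b$ among individuals exposed in $I_a$, separately inside and outside their risk periods:

$$
\hat M^+_{ab}=\frac1{n\kappa w^2}\sum_{i:\,T_i\in I_a}\int_{J_b}E_i\,dN_i,\qquad
\hat M^-_{ab}=\frac1{n\kappa w^2}\sum_{i:\,T_i\in I_a}\int_{J_b}(1-E_i)\,dN_i .
$$

The common scale factor has no effect on the estimator. Put $\hat M(x)=x\hat M^++\hat M^-$.

At $x=e^{-\theta}$, the expectation of $\hat M(x)$ is a matrix $K$ of rank at most $r$. A weight matrix $W$ orthogonal to $K$ therefore cancels all individual and time effects. This suggests

$$
\hat x=-\frac{\langle W,\hat M^-\rangle}{\langle W,\hat M^+\rangle},\qquad \hat\theta=-\ln\hat x. \tag{2}
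$$

### 3.2 Forming the Weights

If the trends are unknown, we proceed in three steps.

1. Let $\tilde x$ be the smallest minimizer of $\operatorname{dist}_r(\hat M(x))$ on $[1/\Gamma,\Gamma]$.
2. Retain the singular values of $\hat M(\tilde x)$ that exceed $n^{-1/4}$ times the largest. Let $\hat\Pi_1$ and $\hat\Pi_2$ project onto the orthogonal complements of the corresponding left and right singular vectors.
3. Use $W=\hat\Pi_1\hat M^+\hat\Pi_2$ in (2). Set $\hat\theta=0$ if (2) is undefined.

If the trends are known, for example from surveillance data, the weights can be fixed in advance. The susceptibilities remain unknown. Let $\Pi$ project onto the orthogonal complement of the $r$ vectors $(\int_{J_b}g_l)_{b\le L}$. Let $\mathcal A$ be the set of $L\times L$ matrices satisfying

$$
0\le A_{ab}\le\Gamma^2,\qquad A_{aa}\ge\Gamma^{-2},\qquad A_{ab}=0\ \text{ unless }\ 0\le b-a<2m .
$$

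We take $W$ to be the element of smallest norm in $\{A\Pi:A\in\mathcal A\}$. In this version $\hat x$ is truncated to $[1/\Gamma,\Gamma]$ before taking the logarithm, with $\hat x=1$ if its denominator vanishes.

### 3.3 Required Assumptions

In addition to (1), we assume the following.

**(A1)** $|\theta|\le\ln\Gamma$.

**(A2)** For every $t$, almost surely, $\mathbb E(\mu_i(t)\mid T_i)\ge\kappa/\Gamma$ and $\mathbb E(\mu_i(t)^2\mid T_i)\le\Gamma^2\kappa^2$.

**(A3)** If $d=\infty$, then $T_i$ has a density between $1/\Gamma$ and $\Gamma$ on $[0,1)$. Otherwise it takes the values $j\tau/d$, $0\le j<d/\tau$, each with probability between $\tau/(\Gamma d)$ and $\Gamma\tau/d$.

No smoothness, separation of the trends or unexposed control group is required. We write $\mathcal P$ for the class of these models and $\mathcal P(g)$ for the subclass with given trends $g=(g_1,\dots,g_r)$.

Some condition on $d$ is necessary. If $d\le\rho$, there are at most $r$ exposure dates. Individuals exposed on date $s$ can then be given their own trend $\kappa\exp(-\theta\mathbf 1\{s<t\le s+\tau\})$. The observed rate equals $\kappa$ for every $\theta$, so $\theta$ is not identified in $\mathcal P$. We assume from now on that $d\ge8\rho+2$.

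## 4 Worst-Case Precision

For unknown trends, consider all estimator sequences for which $\sqrt n(\hat\theta_n-\theta)$ converges in law to some $N(0,v(P))$ under every $P\in\mathcal P$. Let $V$ be the infimum of $\sup_{P\in\mathcal P}v(P)$ over these sequences.

For known trends, let

$$
R_n=\sup_g\ \inf_{\hat\theta}\ \sup_{P\in\mathcal P(g)}\mathbb E_P(\hat\theta-\theta)^2 .
$$

Here $g$ ranges over trends with $\mathcal P(g)\neq\emptyset$, and the infimum is over all estimators.

**Theorem (Cost of $r$ time trends).** *Let $8\rho+2\le d\le\infty$, and put*

$$
\Psi_\gamma=\{1+\rho\ln(1+\rho)\}\,(1+\rho)^{\gamma\rho/d}.
$$

*There are constants $c,C>0$, depending only on $\Gamma$, such that*

$$
c\,\frac{\Psi_c}{\kappa\tau}\le V\le C\,\frac{\Psi_{12}}{\kappa\tau} \tag{3}
$$

*and, for every $n\ge1$,*

$$
c\min\Big\{1,\frac{\Psi_c}{n\kappa\tau}\Big\}\le R_n\le C\min\Big\{1,\frac{\Psi_{12}}{n\kappa\tau}\Big\}. \tag{4}
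$$

*The two versions of estimator (2) attain the upper bounds. In particular, in continuous time,*

$$
V\asymp\frac1\kappa\Big\{\frac1\tau+r\ln(1+r\tau)\Big\}.
$$

The upper bounds are proved in Appendix A and the lower bounds in Appendices B and C. Together with Section 3.3, they give the following regimes.

| Trends per risk period | Exposure dates per risk period | Order of variance inflation |
|---|---|---|
| $\rho\le2$ | $d\ge8\rho+2$ | $1$ |
| $\rho>2$ | $d\ge\max(8\rho+2,\ \rho\ln\rho)$ | $\rho\ln\rho$ |
| $\rho>2$ | $8\rho+2\le d<\rho\ln\rho$ | $\rho^{1+\Theta(\rho/d)}\ln\rho$ |
| any | $d\le\rho$ | not identified |

Thus $\rho\ln\rho$ plays two roles. It is the variance inflation in continuous time, and it is the order of the number of dates per risk period needed to do as well as continuous time. A number of dates proportional to $\rho$ suffices for identification, but costs an additional power of $\rho$.

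## 5 Discussion

The cancellation of one trend by SPM extends to any finite number of trends. For short risk periods, about $1/\tau$ arbitrary trends can be removed without changing the order of the variance. The loss beyond this point cannot be avoided by a better estimator or by learning the trends. It occurs even with uniform exposure times and with all baseline rates within any fixed percentage of a constant, because $\Gamma$ may be taken close to 1.

The results have several limitations. The bounds concern the worst case, and particular trends may be cheaper to remove. The constants have not been optimized. In particular, the lower-bound construction needs extremely large $\rho$, so it settles the order of growth but says little about the logarithm at practical values. We have not run simulations.

For unknown trends, normality holds under each fixed model. We do not claim uniform convergence, which is known to be delicate with weak factors (Armstrong et al. 2022). We have also not determined the best constant in the exponent, or the behavior for $\rho<d<8\rho+2$.

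Finally, the method relies on the SPM assumptions of a constant effect over a known risk period and of events that do not influence exposure. The sharp onset and end of the risk period matter especially when overlapping periods are compared.

## Appendix A: Precision of the Proposed Estimator

### A.1 Motivation and Notation

Since $\ln(1+\rho)\ge\rho/(1+\rho)$, we have $\psi\ge\rho$. Together with $d\ge8\rho+2$, this gives

$$
m\ge\max(1,4\rho),\qquad L\ge4r,\qquad \frac\tau{4m}\le w\le\frac\tau{2m}.
$$

In particular, all intervals lie in $[0,1)$. By (A3), $w/\Gamma\le P(T_i\in I_a)\le\Gamma w$. Define

$$
K_{ab}=\frac1{\kappa w^2}\mathbb E\Big[\mathbf 1\{T_i\in I_a\}\int_{J_b}\mu_i\,dt\Big],\qquad
A_{ab}=\frac1{\kappa w^2}\mathbb E\Big[\mathbf 1\{T_i\in I_a\}\int_{J_b}E_i\mu_i\,dt\Big].
$$

By (1), $K$ has rank at most $r$. Moreover, $\mathbb E\hat M^+=e^\theta A$ and

$$
M(x):=\mathbb E\hat M(x)=K+(xe^\theta-1)A. \tag{A.1}
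$$

Let $T_i\in I_a$ and $t\in J_b$. If $b<a$, then $t<T_i$. If $b=a$, then $0<t-T_i<2w\le\tau$. If $b-a\ge2m$, then $t-T_i>4mw\ge\tau$. With (A2), this shows that $A\in\mathcal A$.

We need to bound how much of $A$ the trends can absorb, and how noisy the tables are.

**Lemma 1.** *Every $A\in\mathcal A$ satisfies*

$$
\operatorname{dist}_{2r}(A)^2\ge S:=\frac{L}{40\,\Gamma^{12}}(1+\rho)^{-4\rho/m}.
$$

*Proof.* Since $A$ is triangular, $\det(A)^2\ge\Gamma^{-4L}$. Also $\|A\|^2\le2mL\Gamma^4$, so the $2r$ largest squared singular values have mean at most $\Gamma^4m^2/\rho$. The others sum to $\delta^2:=\operatorname{dist}_{2r}(A)^2$. Applying the inequality of arithmetic and geometric means to both groups gives

$$
\Gamma^{-4L}\le\Big(\frac{\Gamma^4m^2}\rho\Big)^{2r}\Big(\frac{\delta^2}{L-2r}\Big)^{L-2r}.
$$

We have $m^2/\rho\ge1$ and $2r/(L-2r)\le4\rho/m\le1$. Hence

$$
\delta^2\ge\frac L2\,\Gamma^{-12}(m^2/\rho)^{-4\rho/m}.
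$$

Finally,

$$
(m^2/\rho)^{4\rho/m}=(m/\rho)^{8\rho/m}\rho^{4\rho/m}\le e^{8/e}(1+\rho)^{4\rho/m},
$$

and $e^{8/e}<20$. ∎

Write $\hat M^\pm=n^{-1}\sum_iY_i^\pm$, where $Y_i^\pm$ is the contribution of individual $i$.

**Lemma 2.** *For every fixed matrix $W$,*

$$
\mathbb E\langle W,Y_i^\pm\rangle^2\le\sigma^2\|W\|^2,\qquad \sigma^2:=\frac{2\Gamma^5}{\kappa w^2}.
$$

*Proof.* Condition on the susceptibilities and on $T_i$, with $T_i\in I_a$. The counts in row $a$ are independent Poisson variables with means $\Lambda_b\le\Gamma\int_{J_b}\mu_i$. Their weighted sum has second moment

$$
\sum_bW_{ab}^2\Lambda_b+\Big(\sum_bW_{ab}\Lambda_b\Big)^2 .
$$

By (A2), $\mathbb E(\Lambda_b\mid T_i)\le\Gamma^2\kappa w$ and $\mathbb E(\Lambda_b^2\mid T_i)\le\Gamma^4\kappa^2w^2$. The Cauchy–Schwarz inequality and $\kappa Lw\le1$ bound the expectation of the display, given $T_i$, by $2\Gamma^4\kappa w\sum_bW_{ab}^2$. Now multiply by $P(T_i\in I_a)\le\Gamma w$, sum over $a$ and divide by $\kappa^2w^4$. ∎

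The two lemmas give

$$
\frac{\sigma^2}S\le\frac{C}{\kappa\tau}\,m(1+\rho)^{4\rho/m}\le C\,\frac{\Psi_{12}}{\kappa\tau}. \tag{A.2}
$$

For the last step, note that $m\le5\psi$. If $m=\lceil4\psi\rceil$, then $(1+\rho)^{4\rho/m}\le e$. Otherwise $m=\lfloor d/2\rfloor\ge d/3$.

### A.2 Unknown Trends

Fix $P\in\mathcal P$ and put $x_0=e^{-\theta}$. By Lemma 2,

$$
\varepsilon_n:=\sup_{1/\Gamma\le x\le\Gamma}\|\hat M(x)-M(x)\|=O_p(n^{-1/2}).
$$

Equation (A.1), Lemma 1 and the minimizing property of $\tilde x$ give

$$
|\tilde xe^\theta-1|\sqrt S\le\operatorname{dist}_r(M(\tilde x))\le\operatorname{dist}_r(\hat M(x_0))+\varepsilon_n\le2\varepsilon_n .
$$

Thus $\hat M(\tilde x)=K+O_p(n^{-1/2})$. Since $K\neq0$, exactly $\operatorname{rank}(K)$ singular values are retained with probability tending to one.

Let $\Pi_1,\Pi_2$ project onto the orthogonal complements of the column and row spaces of $K$. Projections belonging to a separated group of singular values depend smoothly on the matrix, so $\hat\Pi_j-\Pi_j=O_p(n^{-1/2})$. Because $\Pi_1K=K\Pi_2=0$,

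$$
\langle W,K\rangle=\big\langle\hat M^+,(\hat\Pi_1-\Pi_1)K(\hat\Pi_2-\Pi_2)\big\rangle=O_p(n^{-1}).
$$

Moreover, $W$ converges in probability to $W_0=e^\theta\Pi_1A\Pi_2$. The matrix $A-\Pi_1A\Pi_2$ has rank at most $2r$, so $\|W_0\|^2\ge S/\Gamma^2$. Using $\langle W,\hat M^+\rangle=\|W\|^2$, we obtain

$$
\sqrt n(\hat x-x_0)=-\frac1{\|W_0\|^2\sqrt n}\sum_{i=1}^n\langle W_0,\,x_0Y_i^++Y_i^--K\rangle+o_p(1).
$$

By the central limit theorem, Lemma 2 and the delta method, $\sqrt n(\hat\theta-\theta)$ has a centered normal limit with variance at most $C\sigma^2/S$. With (A.2), this proves the upper bound in (3).

### A.3 Known Trends

Here $W$ is deterministic. We have $W\Pi=W$ and $K\Pi=0$, so $\langle W,K\rangle=0$. Since $W$ is the point of smallest norm in a compact convex set containing $A\Pi$,

$$
\langle W,A\rangle=\langle W,A\Pi\rangle\ge\|W\|^2\ge S .
$$

The last inequality follows from Lemma 1, because $W$ differs from an element of $\mathcal A$ by a matrix of rank at most $r$.

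The denominator in (2) therefore has mean at least $\|W\|^2/\Gamma$. By Chebyshev's inequality, it falls below $\|W\|^2/(2\Gamma)$ with probability at most $4\Gamma^2\sigma^2/(nS)$. Outside this event,

$$
|\hat x-x_0|\le\frac{2\Gamma\,|\langle W,\hat M(x_0)-K\rangle|}{\|W\|^2},
$$

and the right side has second moment at most $C\sigma^2/(nS)$. Truncation keeps the error bounded, and the logarithm is Lipschitz on $[1/\Gamma,\Gamma]$. With (A.2), this proves the upper bound in (4).

## Appendix B: Trends that Imitate an Exposure Effect

### B.1 Motivation and Notation

Divide a period of length $\tau$ into $p$ cells. For exposure at the start of cell $a$, the exposure indicator in cell $b$ is $\mathbf 1\{a\le b\}$. We want to imitate this pattern with far fewer than $p$ trends. On one side of the diagonal, errors need only be small entrywise, because they can be absorbed into the baseline rate. On the other side, their sum of squares must be small.

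The nonnegative rank $\operatorname{rank}_+X$ is the least number of nonnegative rank-one matrices with sum $X$. We first imitate the identity matrix $\mathrm{Id}$, using sets with small intersections taken from finite affine planes. We then pass to the triangle through its standard dyadic decomposition.

### B.2 The Identity Matrix

**Lemma 3.** *Let $z,q,Q\ge2$ be powers of two, and let $k\ge1$ be an integer with $(zq^k)^2\le Q$. For every $\nu\le kQ^2$ there are nonnegative $\nu\times\nu$ matrices $F,H$ with the following properties.*

*(a) $\operatorname{rank}_+F\le Q^2$.*

*(b) The entries of $H$ are at most $1/z$. If the indices are divided into consecutive groups of size $z$, then $H_{st}$ depends only on the groups of $s$ and $t$, and vanishes when these coincide.*

*(c) The matrix $G=F-H-\mathrm{Id}$ has zero diagonal and entries in $[0,1/z]$, and $\sum_{s>t}G_{st}^2\le2\nu/q$.*

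*Proof.* Choose $k$ different directions in the plane $\mathbb F_Q^2$, which is possible because $k\le Q$. For each level $a=1,\dots,k$, put $z_a=zq^a$. Partition the plane into the lines of the $a$-th direction, and split each line into pieces of $z_a^2$ points.

Identify each piece with $\mathbb F_{z_a}^2$ by an arbitrary bijection. The *sets of level $a$* are the graphs of the affine functions $\mathbb F_{z_a}\to\mathbb F_{z_a}$ within these pieces. They have the following properties.

- There are $Q^2$ sets of level $a$. Each has $z_a$ points, and each point lies in $z_a$ of them.
- Two distinct sets of the same level share exactly one point if they lie in the same piece and have different slopes. Otherwise they are disjoint.
- Sets of different levels share at most one point, because they lie in nonparallel lines.

Order the sets by level, then by piece, then by slope, and call the first $\nu$ of them $B_1,\dots,B_\nu$. Put

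$$
F_{st}=\frac{|B_s\cap B_t|}{|B_s|}=\sum_{\omega\in\mathbb F_Q^2}\frac{\mathbf 1\{\omega\in B_s\}}{|B_s|}\,\mathbf 1\{\omega\in B_t\}.
$$

This proves (a).

Let $H_{st}=F_{st}$ for distinct sets of the same level, and $H_{st}=0$ otherwise. In the full ordering, sets with the same level, piece and slope form runs whose lengths are multiples of $z$. The entry $H_{st}$ depends only on the two runs and vanishes within a run. This proves (b).

The matrix $G$ agrees with $F$ between different levels and is zero elsewhere, so its entries lie in $[0,1/z]$. A set $B_s$ of level $a$ meets at most $z_az_b$ sets of a level $b<a$, and each gives an entry $1/z_a$. Hence

$$
\sum_{t<s}G_{st}^2\le\sum_{b<a}\frac{z_b}{z_a}\le\frac2q .
$$

Summing over $s$ proves (c). ∎

### B.3 The Exposure Pattern

**Lemma 4.** *Let $q\ge8$ be a power of two, and let $k\ge1$ and $p\ge q^{13k}$ be integers. There are $p\times p$ matrices $D^+,D^-$ with the following properties.*

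*(a) Both $D^+_{ab}-\mathbf 1\{a\le b\}$ and $D^-_{ab}-\mathbf 1\{a>b\}$ lie in $[0,2/q]$.*

*(b) $\sum_{a>b}(D^+_{ab})^2+\sum_{a\le b}(D^-_{ab})^2\le32p/q$.*

*(c) There is a fixed collection of at most $80p/k$ nonnegative vectors such that, for all $x,y\in[1/2,1]$, every row of $xD^++yD^-$ is a nonnegative combination of them.*

*Proof.* It suffices to treat powers of two $p$, with the constants 16 and 40 in place of 32 and 80. For other $p$, take leading submatrices of the construction for the next power of two.

*Decomposition.* For $0\le j\le k$, divide $\{1,\dots,p\}$ into $\nu_j=p/2^j$ consecutive intervals of length $2^j$. For $j\ge1$ and a $\nu_j\times\nu_j$ matrix $X$, define the $p\times p$ matrix $\mathcal L_jX$ as follows. Its $(a,b)$ entry is $X_{st}$ if $a$ lies in the left half of interval $s$ and $b$ lies in the right half of interval $t$. All other entries are zero. Put $\mathcal L_0X=X$. None of these maps increases nonnegative rank.

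Call the intervals of length $2^k$ *blocks*. Let $O_{ab}$ indicate that the block of $a$ precedes the block of $b$. Any $a<b$ in the same block lie in the left and right halves of exactly one interval. Consequently,

$$
(\mathbf 1\{a\le b\})_{ab}=O+\sum_{j=0}^k\mathcal L_j\mathrm{Id},\qquad
(\mathbf 1\{a>b\})_{ab}=O^\top+\sum_{j=1}^k(\mathcal L_j\mathrm{Id})^\top .
$$

*Construction.* For each $j$, apply Lemma 3 with size $\nu_j$ and parameters

$$
z=q^k,\qquad q_j=q^{j+1},\qquad k_j=\lceil k/(j+1)\rceil .
$$

Take $Q_j$ to be the smallest power of two with $k_jQ_j^2\ge\nu_j$. The hypothesis of the lemma holds, because $(j+1)k_j\le2k$ gives

$$
(zq_j^{k_j})^4\le q^{12k}\le\frac p{k2^k}\le\frac{\nu_j}{k_j}\le Q_j^2 .
$$

We obtain matrices $F_j,H_j,G_j$. By minimality of $Q_j$,

$$
\sum_{j=0}^kQ_j^2\le\frac{4p}k\sum_{j\ge0}\frac{j+1}{2^j}=\frac{16p}k. \tag{B.1}
$$

Define

$$
D^+=O+\sum_{j=0}^k\mathcal L_j(F_j-H_j),\qquad
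D^-=O^\top+\sum_{j=1}^k\{\mathcal L_j(F_j-H_j)\}^\top .
$$

*Proof of (a).* The deviations from the two indicator matrices are sums of the $\mathcal L_jG_j$ or of their transposes. Their entries are nonnegative and at most $(k+1)/q^k\le2/q$.

*Proof of (b).* A nonzero entry of $\mathcal L_jG_j$ on or below the diagonal comes from an entry of $G_j$ strictly below the diagonal. Each such entry is copied at most $4^j$ times. This part of $\mathcal L_jG_j$ therefore has squared norm at most

$$
4^j\,\frac{2\nu_j}{q^{j+1}}=\frac{2p}q\Big(\frac2q\Big)^j\le\frac{2p}q\,4^{-j}.
$$

By the triangle inequality, each of the two sums in (b) is at most $8p/q$.

*Proof of (c).* A block consists of $2^{k-j}$ intervals of length $2^j$, and $2^{k-j}$ divides $z$. These intervals therefore belong to one group in Lemma 3(b). It follows that

$$
X_j=(O+O^\top)/z-\mathcal L_jH_j
$$

is nonnegative. Its row $a$ depends only on the block of $a$ and, for $j\ge1$, on whether $a$ lies in a left half. Thus $\operatorname{rank}_+X_j\le2p/2^k$. Similarly, $\operatorname{rank}_+O\le p/2^k$.

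Put $\eta=\{(k+1)x+ky\}/z$, which is at most $3/8$. Then

$$
xD^++yD^-=x\sum_{j=0}^k(\mathcal L_jF_j+X_j)+y\sum_{j=1}^k(\mathcal L_jF_j+X_j)^\top+(x-\eta)O+(y-\eta)O^\top .
$$

This is a nonnegative combination of matrices that do not depend on $x$ or $y$. By (B.1), their nonnegative ranks sum to at most

$$
\frac{32p}k+\frac{(4k+4)p}{2^k}\le\frac{38p}k .
$$

The row vectors in their nonnegative factorizations form the required collection. ∎

## Appendix C: Optimality

### C.1 From Information to Risk

Put $h_0=\ln\min(2,\Gamma)$, and let $T$ be uniform on $[0,1)$ or on the exposure dates. We will construct families $P_h$, $0\le h\le h_0$, in a single class $\mathcal P(g)$, with $\theta=h$. The susceptibilities will be functions of $T$ and $h$.

At each $(T,t)$, the rate $\lambda_h(T,t)$ will lie in $[\kappa/2,3\kappa]$ and have the form $\alpha+\beta e^{h}$ or $\alpha+\beta e^{-h}$, with $\alpha,\beta\ge0$ free of $h$. The likelihood is proportional to $\exp\{\int\ln\lambda_h\,dN-\int\lambda_h\,dt\}$. Since the rates are bounded away from zero and have bounded derivatives in $h$, the family is differentiable in quadratic mean, with Fisher information

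$$
i(h)=\mathbb E\int\frac{(\partial_h\lambda_h)^2}{\lambda_h}\,dt .
$$

This information is positive. Otherwise $\beta=0$ almost everywhere and the observed law would not depend on $h$, contradicting the consistency proved in Appendix A.

Suppose that $i(h)\le\mathcal I$ for all $h$. We claim that

$$
V\ge1/\mathcal I,\qquad R_n\ge c\min\{1,1/(n\mathcal I)\}. \tag{C.1}
$$

The first bound follows from the almost-everywhere convolution theorem (van der Vaart 1998, Theorem 8.9). It concerns a family on an open interval that is differentiable in quadratic mean with positive information. If $\sqrt n(\hat h_n-h)$ has a limit law under every $h$, then for Lebesgue almost every $h$ this law is the convolution of $N(0,1/i(h))$ with a probability distribution. Hence $v(P_h)\ge1/\mathcal I$ for almost every $h$.

For the second bound, the Poisson likelihood and the Cauchy–Schwarz inequality give

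$$
\operatorname{KL}(P_h,P_0)\le\mathbb E\int\frac{(\lambda_h-\lambda_0)^2}{\lambda_0}\,dt\le6h^2\mathcal I .
$$

Take $h^2=\min\{h_0^2,1/(12n\mathcal I)\}$. By Pinsker's inequality, the two laws of the full sample have total variation distance at most $1/2$. Under one of them, any estimator errs by at least $h/2$ with probability at least $1/4$. Thus $R_n\ge h^2/16$.

It remains to find a family with $\mathcal I\le C\kappa\tau/\Psi_c$.

### C.2 A Family with Little Information

Let $q_0$ be the smallest power of two that is at least $\max\{8,4/(\Gamma-1)\}$.

**Lemma 5.** *Let $p,k,q$ be as in Lemma 4, with $q\ge q_0$, $p\le d$ and $162p/k\le\rho$. There is a family as in Section C.1 with $\mathcal I=C\kappa\tau/p$. If $p=d$, one may take $\mathcal I=C\kappa\tau/(pq)$.*

*Proof.* Divide the follow-up time into the periods $[j\tau,(j+1)\tau)$, $0\le j\le1/\tau$, and divide each period into $p$ equal cells. Suppose that $T$ lies in cell $a$ of its period and $t$ lies in cell $b$ of its period. Define

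$$
\frac{\mu_h(T,t)}\kappa=
\begin{cases}
e^{-h}D^+_{ab}+D^-_{ab}&\text{if $t$ is in the period of $T$,}\\
D^+_{ab}+e^{-h}D^-_{ab}&\text{if $t$ is in the next period,}\\
1&\text{otherwise.}
\end{cases}
$$

These values lie in $[e^{-h_0},1+4/q]\subset[1/\Gamma,\Gamma]$, so (A1)–(A3) hold. The rate $\lambda_h=e^{hE(t)}\mu_h$ has the form and bounds required in Section C.1.

As trends, take the vectors of Lemma 4(c) and the constant vector, each placed as a step function on one period and set to zero elsewhere. Their number is at most

$$
\Big(1+\frac1\tau\Big)\Big(\frac{80p}k+1\Big)\le\frac{162p}{k\tau}\le r .
$$

They do not depend on $h$, and every $\mu_h(T,\cdot)$ is a nonnegative combination of them. The family therefore lies in one class $\mathcal P(g)$.

For $a\ne b$, the exposure indicator equals $\mathbf 1\{a\le b\}$ in the period of $T$ and $\mathbf 1\{a>b\}$ in the next period. The values of $\lambda_h/\kappa$ are then:

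| | $a\le b$ | $a>b$ |
|---|---|---|
| Period of $T$ | $D^+_{ab}+e^hD^-_{ab}$ | $e^{-h}D^+_{ab}+D^-_{ab}$ |
| Next period | $D^+_{ab}+e^{-h}D^-_{ab}$ | $e^hD^+_{ab}+D^-_{ab}$ |

Only entries controlled by Lemma 4(b) are multiplied by a function of $h$. For $a=b$ we use $|\partial_h\lambda_h|\le C\kappa$. In all other periods the derivative vanishes.

Each cell has length $\tau/p$. Each value of $a$ has probability at most $2/p$, because $p\le d$. Hence

$$
i(h)\le\frac{C\kappa\tau}{p^2}\Big(\frac pq+p\Big).
$$

If $p=d$, then $T$ is the left endpoint of its cell. The table then also holds for $a=b$ and almost every $t$, so the last term in parentheses can be dropped. ∎

### C.3 Choice of the Parameters

Put $k_0=\lfloor\ln\rho/(13\ln q_0)\rfloor$. If $k_0<163$, then $\rho\le C$, and $\Psi_1\le C$ because $d\ge\rho$. The family with constant baseline $\mu_h=\kappa$ has $i(h)\le2\kappa\tau$, which suffices.

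Now let $k_0\ge163$, and put $p_0=\lfloor k_0\rho/162\rfloor$. Then

$$
p_0\ge\rho\ge q_0^{13k_0},\qquad p_0\ge c\rho\ln\rho .
$$

*Many dates, $d\ge p_0$.* Lemma 5 applies with $(p,k,q)=(p_0,k_0,q_0)$. Since $(1+\rho)^{\rho/d}\le C$, it gives

$$
\mathcal I\le\frac{C\kappa\tau}{\rho\ln\rho}\le\frac{C\kappa\tau}{\Psi_1}.
$$

*Few dates, $d<p_0$.* Take $p=d$ and $k=\lceil162d/\rho\rceil$, so that $k\le k_0$ and $k\le163d/\rho$. Let $q$ be the largest power of two not exceeding $\rho^{1/(13k)}$. Then $q\ge q_0$ and $q^{13k}\le\rho\le d$, so the second part of Lemma 5 applies.

Put $\gamma=1/(13\cdot163)$ and $\xi=\rho\ln\rho/d$. Since $e^{\gamma\xi/2}\ge\gamma\xi/2$,

$$
pq\ge\frac d2\,e^{\gamma\xi}\ge\frac\gamma4\,(\rho\ln\rho)\,e^{\gamma\xi/2}\ge c\,\Psi_{\gamma/4}.
$$

In every case, $\mathcal I\le C\kappa\tau/\Psi_{\gamma/4}$. By (C.1), the lower bounds in (3) and (4) follow. This completes the proof of the theorem. ∎
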